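# Stability of Augmented System Factorizations for Degenerate Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. J. Wright proved that symmetric indefinite factorizations give useful interior-point steps for arbitrarily small values of the duality measure $\mu$, provided that the linear program is nondegenerate. We extend this local result to all solvable linear programs. We assume bounded, well-centered, nearly feasible iterates and arithmetic with unit roundoff $\mathbf u$ and no underflow or overflow. If the constraint matrix has full row rank, the infeasibility and the centering parameter are $O(\mu)$, and the residuals are evaluated with relative error $O(\mathbf u)$, then Bunch-Parlett, sparse Bunch-Parlett, and rook pivoting satisfy Wright's estimates, even for $\mu\ll\mathbf u$. Bunch-Kaufman pivoting can break down under these hypotheses. With ordinary residuals, an explicit diagonal shift restores his estimates of step length and gap reduction for all four methods, with no rank condition. For $\mathbf u\ll\mu\ll\mathbf u^{1/2}$, an example shows that a shift that achieves this and preserves feasibility must have order $\mathbf u/\mu$. We also give a local convergence theorem for a shifted iteration whose attainable accuracy is set by the precision of the residuals and updates.

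## 1 Introduction

Many primal-dual codes for linear programming find their search directions by factoring a symmetric indefinite *augmented* matrix. As the duality measure $\mu$ approaches zero, some diagonal elements of this matrix grow like $1/\mu$ and others shrink like $\mu$. Wright [22] showed that this does little harm when the linear program is nondegenerate. The direction computed with unit roundoff $\mathbf u$ and centering parameter $\sigma$ then admits a step length $\hat\alpha^*$, and yields a new duality measure $\hat\mu$, with

$$
\hat\alpha^*=1-O(\mu+\mathbf u),\qquad \hat\mu=O(\sigma\mu)+O(\mu(\mu+\mathbf u)). \tag{1}
$$

No lower bound on $\mu$ is needed. For degenerate problems, he observed stalling or breakdown and argued informally that errors in the residuals are the chief cause.

We remove the nondegeneracy hypothesis. Our main result, Theorem 9.1, bounds the error in the computed step at bounded, well-centered iterates near the solution set of any solvable linear program. It allows a diagonal shift $\delta\ge0$ and treats the accuracy of the residuals as a separate parameter. It contains Wright's theorem and has three further consequences.

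1. *The unshifted system.* Suppose that the constraint matrix has full row rank, the infeasibility and $\sigma$ are $O(\mu)$, and the residuals have relative error $O(\mathbf u)$. Then (1) and Wright's forward error bounds hold for Bunch-Parlett, sparse Bunch-Parlett, and rook pivoting, however small $\mu/\mathbf u$ may be (Corollary 9.2). The same statement is false for Bunch-Kaufman pivoting (Proposition 10.2).

2. *Ordinary residuals.* If the infeasibility is $O(\mu+\mathbf u)$ and $\sigma\le1/2$, the shift $\delta=\sigma+\mu+\mathbf u/(\mu+\mathbf u)$ gives (1) for all four factorizations. It requires no rank condition, no extra precision, and no guess at the basis (Corollary 9.3). Its last term grows as $\mu$ decreases, and an example shows that this growth is needed (Proposition 10.1).

3. *The computed sequence.* With suitable problem-dependent choices of $\sigma$ and $\delta$, the full-step iteration preserves our assumptions locally. If residuals and updates have unit roundoff $\epsilon\le\mathbf u$, it reaches distance $O(\epsilon)$ from the solution set, although every factorization is done in precision $\mathbf u$ (Theorem 9.4).

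The obstacle to the first result is that, in the degenerate case, the matrix has singular values of order $\mu$. An unstructured backward error of order $\mathbf u$ can therefore make it singular once $\mu\approx\mathbf u$. We show that three of the pivoting rules commit errors of only $O(\mu\mathbf u)$ in the two small diagonal blocks. The larger factorization errors that couple these blocks are symmetric, and they cancel in the estimate that controls the inverse.

All our results are local. As in [22], we do not track the dependence of constants on the dimensions, which may be exponential.

The closest earlier analyses of degenerate problems are also due to Wright. In [24] he studies a modified Cholesky factorization of the normal equations, down to a level of $\mu$ determined by $\mathbf u$. In [25] he treats the condensed and augmented systems for nonlinear programs with dependent active constraints. That analysis assumes $\mu\gg\mathbf u$, and the errors due to degeneracy begin to matter at $\mu\approx\mathbf u^{1/2}$. Forsgren, Gill, and Shinnerl [8], M. H. Wright [21], and Gonzalez-Lima, Wei, and Wolkowicz [13] work under nondegeneracy assumptions. Morini and Simoncini [17] study the accuracy of inexact steps in quadratic programming.

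Vavasis [20] and Hough and Vavasis [16] obtain error bounds independent of the diagonal scaling, using specially designed algorithms. Our concern is with general-purpose symmetric factorizations. For these, Ashcraft, Grimes, and Lewis [3] showed the importance of bounded multipliers. Duff et al. [7] used $2\times2$ pivots to preserve zero blocks, and our Theorem 7.1 is an analogue of that idea for small blocks.

Diagonal shifts that make the matrix quasidefinite are standard [1, 10, 19]. Cornelis and Vanroose [6] combine them with a single-precision factorization, and Arrizabalaga, Tracy, and Manchester [2] reformulate complementarity for use in low precision. Gleixner, Steffy, and Wolter [11] reach high accuracy by solving a sequence of linear programs in fixed precision. The use of a shift proportional to the distance from a nonisolated solution comes from stabilized SQP [23]. Our comparison of the step with the displacement to a nearby solution follows the analysis of the Levenberg-Marquardt method in [26].

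## 2 Interior-Point Methods

Let $A\in\mathbb R^{m\times n}$. The primal and dual problems are

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\lambda: A^T\lambda+s=c,\ s\ge0\}. \tag{2}
$$

At an iterate $(\lambda,x,s)$ with $(x,s)>0$, put

$$
\mu=x^Ts/n,\qquad r_b=Ax-b,\qquad r_c=A^T\lambda+s-c,\qquad r=(r_b,r_c).
$$

Let $X=\operatorname{diag}(x)$, $S=\operatorname{diag}(s)$, and $e=(1,\dots,1)^T$. Given $\sigma\in[0,1/2]$ and $\delta\in[0,2]$, the direction $z=(\Delta\lambda,\Delta x)$ solves $Tz=d$, where

$$
T=\begin{bmatrix}\delta I&A\\A^T&-X^{-1}S-\delta I\end{bmatrix},\qquad
d=\begin{bmatrix}-r_b\\-r_c+s-\sigma\mu X^{-1}e\end{bmatrix}. \tag{3a}
$$

The remaining component is

$$
\Delta s=-s+\sigma\mu X^{-1}e-X^{-1}S\Delta x. \tag{3b}
$$

The system studied in [22] is the case $\delta=0$.

Let $\alpha^*$ be the largest number in $[0,1]$ such that, on $[0,\alpha^*]$, the vector $(x+\alpha\Delta x,s+\alpha\Delta s)$ is nonnegative and $(x+\alpha\Delta x)^T(s+\alpha\Delta s)$ is decreasing. Hats denote computed quantities. We define $\hat\alpha^*$ in the same way from the computed direction, and $\hat\mu$ is the duality measure after a step of length $\hat\alpha^*$ along it. We write $r^+=(r_b^+,r_c^+)$ for the residual after a unit step along the computed direction. The residual after a step of length $\alpha$ is then $(1-\alpha)r+\alpha r^+$.

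Each arithmetic operation in working precision has relative error at most $\mathbf u$, and there is no underflow or overflow. The computed residuals satisfy

$$
|\hat r_i-r_i|=O(\epsilon+\mathbf u|r_i|),\qquad 0\le\epsilon\le\mathbf u. \tag{4}
$$

At bounded iterates, ordinary evaluation gives $\epsilon=\mathbf u$. Doubled precision or compensated inner products [18] give $\epsilon=\mathbf u^2$, and exact accumulation followed by one rounding gives $\epsilon=0$. Everything else in (3) is done in working precision, from copies of $A,x,s,\sigma,\delta$ with relative errors $O(\mathbf u)$.

Norms are Euclidean, and absolute values and inequalities between matrices are entrywise. We write $f=\Theta(g)$ when $f=O(g)$ and $g=O(f)$.

## 3 Definitions and Assumptions

We assume that both problems in (2) are feasible and denote the primal-dual solution set by $\mathcal S$. By the Goldman-Tucker theorem [12], there is a partition $\mathcal B\cup\mathcal N$ of $\{1,\dots,n\}$ such that all solutions have $x^*_N=0$ and $s^*_B=0$, and some solution has $x^*_B>0$ and $s^*_N>0$. Let $B$ and $N$ be the corresponding column submatrices of $A$. The problem is *nondegenerate* if $B$ is square and nonsingular. We allow $B$ to have any shape and rank.

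**Assumption 1.** *For a fixed $\gamma\in(0,1)$, the iterate satisfies $\mu\le1$, $\|\lambda\|\le1/\gamma$, and*

$$
\gamma\le x_i\le1/\gamma\ \ (i\in\mathcal B),\qquad \gamma\le s_i\le1/\gamma\ \ (i\in\mathcal N),\qquad x_is_i\ge\gamma\mu\ \ (\text{all } i). \tag{5}
$$

Since $x_is_i\le n\mu$, it follows that

$$
x_i=\Theta(\mu)\ \ (i\in\mathcal N),\qquad s_i=\Theta(\mu)\ \ (i\in\mathcal B). \tag{6}
$$

Apart from the explicit bound on $\lambda$, this is the first part of Assumption 1 of [22].

**Assumption 2.** *Either $A$ has full row rank or $\delta\ge\mu$.*

Some such condition is necessary, since $T$ is singular when $\delta=0$ and $A$ has dependent rows.

Constants in $O(\cdot)$ may depend on $m$, $n$, $\gamma$, the pivoting threshold, and constants in the hypotheses. They depend on the data only through upper bounds on $\|A\|$, $\|b\|$, $\|c\|$, and the pseudoinverse norms $\|A^\dagger\|$ and $\|B^\dagger\|$. They do not depend on $\mu,\mathbf u,\epsilon,\sigma$, or $\delta$. "Sufficiently small" means smaller than a positive constant of the same kind.

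Degeneracy enters the estimates through the number

$$
\theta=\begin{cases}1&\text{if the problem is nondegenerate},\\ \mu+\delta&\text{otherwise}.\end{cases} \tag{7}
$$

In both cases $\mu\le\theta\le3$ and $\mu+\delta\le3\theta$. To measure infeasibility, let $\nu$ and $\pi$ be any numbers with

$$
\nu\ge\mu+\|r_b\|+\|(r_c)_B\|,\qquad \pi\ge\|(r_c)_N\|, \tag{8}
$$

and define

$$
\zeta=\nu+\frac{(\sigma+\pi)\mu}{\theta},\qquad \eta=\frac{\mathbf u\zeta+\epsilon}{\theta},\qquad \rho=\zeta+\pi+\eta+\mathbf u. \tag{9}
$$

We shall see that $\zeta$ bounds the size of $z$, $\eta$ bounds its error, and $\rho$ bounds $1-\hat\alpha^*$.

**Lemma 3.1.** *If Assumption 1 holds and $\nu+\pi$ is sufficiently small, there is $(\lambda^*,x^*,s^*)\in\mathcal S$ with $(\lambda^*-\lambda,x^*-x)=O(\nu)$ and $s^*-s=O(\nu+\pi)$.*

*Proof.* The systems $Bx_B^*=b$ and $B^T\lambda^*=c_B$ are consistent. By (6),

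$$
Bx_B-b=r_b-Nx_N=O(\nu),\qquad B^T\lambda-c_B=(r_c)_B-s_B=O(\nu).
$$

Their solutions nearest to $x_B$ and $\lambda$ therefore lie within $O(\nu)$. Set $x_N^*=0$ and $s^*=c-A^T\lambda^*$. Then $s_B^*=0$ and $s^*-s=A^T(\lambda-\lambda^*)-r_c=O(\nu+\pi)$. By (5), $x_B^*$ and $s_N^*$ are positive. ∎

## 4 Exact and Approximate Search Directions

We first convert bounds on a direction into bounds on the progress that it allows. The following is a variant of [22, Theorem 4.1].

**Theorem 4.1.** *Let Assumption 1 hold. Suppose that a solution of (3) and an approximation to it satisfy*

$$
(\Delta x_B,\Delta s_N)=O(\rho_1),\qquad \bigl(X^{-1}(\widehat{\Delta x}-\Delta x),\,S^{-1}(\widehat{\Delta s}-\Delta s)\bigr)=O(\rho_2),
$$

*where $\rho_1+\rho_2$ is sufficiently small. Then $1-\alpha^*=O(\rho_1)$ and $\hat\alpha^*=\alpha^*+O(\rho_2)$. Moreover, for all $i$ and all $\alpha\in[0,1]$,*

$$
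(x_i+\alpha\widehat{\Delta x}_i)(s_i+\alpha\widehat{\Delta s}_i)=(1-\alpha)x_is_i+\alpha\sigma\mu+O(\mu(\rho_1+\rho_2)). \tag{10}
$$

*Proof.* Put $\xi_i=\Delta x_i/x_i$ and $\psi_i=\Delta s_i/s_i$. By (3b),

$$
\xi_i+\psi_i=-1+\sigma\mu/(x_is_i)\in[-1,1/\gamma].
$$

One of $\xi_i,\psi_i$ is $O(\rho_1)$. The other is therefore $O(1)$ and at least $-1-O(\rho_1)$, and $\xi_i\psi_i=O(\rho_1)$. We have

$$
(x_i+\alpha\Delta x_i)(s_i+\alpha\Delta s_i)=(1-\alpha)x_is_i+\alpha\sigma\mu+\alpha^2x_is_i\xi_i\psi_i .
$$

Passing to the approximate direction changes $\xi_i$ and $\psi_i$ by $O(\rho_2)$, and hence changes the coefficients of this polynomial by $O(\mu\rho_2)$. This proves (10).

Along either direction, the derivative of the gap on $[0,1]$ is $-(1-\sigma)n\mu+O(\mu(\rho_1+\rho_2))<0$. Thus $1/\alpha^*=\max\{1,\max_i(-\xi_i),\max_i(-\psi_i)\}$, and the analogous formula holds for $\hat\alpha^*$. The step length estimates follow. ∎

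## 5 The Augmented System

Let $\mathcal R$ index the $m$ rows of $T$ that belong to $\Delta\lambda$, and let $\mathcal K=\mathcal R\cup\mathcal B$. Subscripts $R,B,K,N$ select the corresponding blocks of matrices and vectors.

**Definition 1.** *A matrix $F$ of the same size as $T$ is an* error matrix *if $F_{NN}=O(\mathbf u/\mu)$ and its other entries are $O(\mathbf u)$. It is a* graded error matrix *if, in addition, it is symmetric and $F_{RR}$ and $F_{BB}$ are $O(\mathbf u\theta)$.*

A graded error may change the rank of $B$ and may be much larger than the smallest singular value of $T$. Even so, the bounds on the inverse survive.

**Lemma 5.1.** *Let Assumptions 1 and 2 hold, with $\mu+\mathbf u$ sufficiently small. Suppose that either*

*(a) $F$ is a graded error matrix, or*

*(b) $F$ is an error matrix and $\mathbf u/\theta$ is sufficiently small.*

*Then $T+F$ is nonsingular and, in the partition $(\mathcal K,\mathcal N)$,*

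$$
(T+F)^{-1}=\begin{bmatrix}O(1/\theta)&O(\mu/\theta)\\O(\mu/\theta)&O(\mu)\end{bmatrix}. \tag{11}
$$

*Proof.* Define

$$
\Lambda=X_N^{-1}S_N+\delta I,\qquad V=\delta I+N\Lambda^{-1}N^T,\qquad Q=X_B^{-1}S_B+\delta I,
$$

$$
H(\tilde B)=\begin{bmatrix}V&\tilde B\\ \tilde B^T&-Q\end{bmatrix}.
$$

We claim that $H(\tilde B)^{-1}=O(1/\theta)$ whenever $\tilde B=B+O(\mathbf u)$. Let $H(\tilde B)y=h$, with $y=(p,q)$ and $h=(h_1,h_2)$. The terms containing $\tilde B$ cancel in $p^Th_1-q^Th_2$, so

$$
p^TVp+q^TQq=p^Th_1-q^Th_2\le\|y\|\|h\|. \tag{12}
$$

Suppose first that the problem is nondegenerate. If $H(B)y=0$, then (12) gives $Vp=0$ and $Qq=0$. Hence $Bq=0$ and $B^Tp=0$, so $y=0$. This holds for all positive semidefinite $V$ and $Q$. Since $V,Q,B,B^{-1}$ are bounded, compactness gives $H(B)^{-1}=O(1)$, and a perturbation of size $O(\mathbf u)$ preserves the bound.

In the degenerate case, (5), (6), and (12) give

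$$
\delta\|p\|^2+\mu\|N^Tp\|^2+\theta\|q\|^2=O(\|y\|\|h\|). \tag{13}
$$

If $\delta\ge\mu$, then $\theta\le2\delta$, and the claim follows. Otherwise $\theta\le2\mu$ and $A$ has full row rank, so $\|p\|=O(\|N^Tp\|+\|B^Tp\|)$. The second block equation gives $B^Tp=h_2+Qq+O(\mathbf u\|p\|)$. For small $\mathbf u$ we obtain

$$
\|p\|=O(\|N^Tp\|+\|q\|+\|h\|).
$$

With (13), this yields $\theta\|y\|^2=O(\|y\|\|h\|+\|h\|^2)$. Since $h=O(\|y\|)$, the claim follows again.

Now $(T+F)_{NN}^{-1}=-\Lambda^{-1}+O(\mathbf u\mu)=O(\mu)$. The Schur complement of this block in $T+F$ is therefore

$$
H(B)+F_{KK}+O(\mathbf u\mu).
$$

It equals $H(B+F_{RB})+O(\mathbf u\theta)$ in case (a) and $H(B)+O(\mathbf u)$ in case (b). In both cases the claim and a Neumann series show that its inverse is $O(1/\theta)$. The off-diagonal blocks of $T+F$ are $O(1)$, so the block inversion formula and $\mu\le\theta$ give (11). ∎

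### A sufficient condition on the solver

**Condition 1.** *Given the computed right-hand side $\hat d$, the solver does not break down, and it returns $\hat z$ with $(T+F)\hat z=\hat d$. Here $F$ is an error matrix, not necessarily symmetric, for which (11) holds.*

**Theorem 5.2.** *Let Assumptions 1 and 2 and Condition 1 hold, and let $\rho$ in (9) be sufficiently small. Then $(\Delta\lambda,\Delta x)=O(\zeta)$, and the errors in the computed direction satisfy*

$$
\begin{aligned}
(\widehat{\Delta\lambda}-\Delta\lambda,\ \widehat{\Delta x}_B-\Delta x_B)&=O(\eta),\\
\widehat{\Delta s}_N-\Delta s_N&=O(\eta+\mathbf u),\\
(\widehat{\Delta x}_N-\Delta x_N,\ \widehat{\Delta s}_B-\Delta s_B)&=O(\mu(\eta+\mathbf u)).
\end{aligned} \tag{14}
$$

*The estimate (10) holds with remainder $O(\mu\rho)$, and*

$$
\hat\alpha^*=\alpha^*+O(\eta+\mathbf u)=1-O(\rho),\qquad \hat\mu=\sigma\mu+O(\mu\rho). \tag{15}
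$$

*The new residuals satisfy*

$$
\bigl(r_b^+,(r_c^+)_B\bigr)=O\bigl((\delta+\mathbf u)(\zeta+\eta)+\epsilon\bigr),\qquad (r_c^+)_N=O(\delta\mu+\mathbf u). \tag{16}
$$

*Proof.* We begin with the exact direction. Take the solution given by Lemma 3.1 and put $z^\circ=(\lambda^*-\lambda,x^*-x)$. Then $z^\circ=O(\nu)$ and $z_N^\circ=-x_N$. Substitution in (3a) gives

$$
g:=d-Tz^\circ=\begin{bmatrix}-\delta(\lambda^*-\lambda)\\ s^*-\sigma\mu X^{-1}e+(X^{-1}S+\delta I)(x^*-x)\end{bmatrix}.
$$

Because $s_B^*=0$ and $x_N^*=0$,

$$
g_K=O(\theta\nu+\sigma\mu),\qquad g_N=s_N^*-s_N-\sigma\mu X_N^{-1}e-\delta x_N=O(\nu+\pi+\sigma).
$$

Apply Lemma 5.1(a) with $F=0$ to $z=z^\circ+T^{-1}g$. Since $\mu\le\theta$, we obtain $z_K=O(\zeta)$ and $z_N=O(\mu)$. Also, by (3),

$$
\Delta s_N=-(r_c)_N-N^T\Delta\lambda+\delta\Delta x_N=O(\zeta+\pi).
$$

Next we bound the error. By (4)–(6), $(\hat d-d)_K=O(\epsilon+\mathbf u\nu)$ and $(\hat d-d)_N=O(\mathbf u)$. The bounds on $z$ give $(Fz)_K=O(\mathbf u\zeta)$ and $(Fz)_N=O(\mathbf u)$. Using (11) in

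$$
\hat z-z=(T+F)^{-1}(\hat d-d-Fz),
$$

and noting that $\mathbf u\mu/\theta\le\eta$, we find

$$
(\hat z-z)_K=O(\eta),\qquad (\hat z-z)_N=O(\mu(\eta+\mathbf u)).
$$

In particular, $X^{-1}(\widehat{\Delta x}-\Delta x)=O(\eta+\mathbf u)$ and $X^{-1}\widehat{\Delta x}=O(1)$. Each term in component $i$ of (3b) is thus $O(s_i)$, and the rounding error in evaluating that component is $O(\mathbf us_i)$. It follows that $S^{-1}(\widehat{\Delta s}-\Delta s)=O(\eta+\mathbf u)$, which completes (14). Theorem 4.1, with $\rho_1=\zeta+\pi$ and $\rho_2=\eta+\mathbf u$, gives (10) and (15).

Finally, let $f=T\hat z-d=\hat d-d-F\hat z$. Then $f_K=O(\mathbf u(\zeta+\eta)+\epsilon)$ and $f_N=O(\mathbf u)$. From (3),

$$
r_b^+=f_R-\delta\widehat{\Delta\lambda},\qquad (r_c^+)_i=f_i+\delta\widehat{\Delta x}_i+O(\mathbf us_i)\quad(i\in\mathcal B\cup\mathcal N),
$$

and (16) follows. ∎

## 6 The Bunch-Kaufman Factorization

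The four factorizations differ only in their choice of pivots, so we first describe the elimination that they share. The initial symmetric ordering of $T$ is arbitrary. We label rows and columns by their original indices and omit the permutation matrices.

Let $G$ be the computed matrix that remains at some stage, and let $\chi_i$ be the largest off-diagonal magnitude in its column $i$. Pivot tests are taken to hold exactly for the stored entries. A $1\times1$ or $2\times2$ principal submatrix $E$ is chosen as pivot. For each nonpivot index $k$, let $C_k$ be the part of row $k$ in the pivot columns. The multiplier $\ell_k$ is computed from $\ell_kE=C_k$. Then $G_{kh}$ is replaced by $G_{kh}-\ell_kC_h^T$, with only one triangle computed and stored.

Under each of our rules, a $1\times1$ pivot can be zero only if its whole column is zero. For the analysis we then set the multipliers to zero and continue. We shall show that this does not occur under our hypotheses.

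For a $2\times2$ pivot, write $\beta=|E_{12}|$. We call the pivot *regular* if $\beta>0$, $E_{11}E_{22}=O(\beta^2)$, and $|\det E|=\Theta(\beta^2)$. As in [22, Lemma 6.4], systems with $E$ are solved by Gaussian elimination with $E_{12}$ as first pivot. For regular $E$, the product of the absolute values of the two triangular factors is at most $O(1)|E|$, up to the row exchange. The standard bound [15, Theorem 9.4] then shows that each solve is exact for some $E+E'$ with $|E'|\le O(\mathbf u)|E|$. In particular,

$$
\ell_k(E+E_k')=C_k,\qquad |E_k'|\le O(\mathbf u)|E|, \tag{17}
$$

and $|\det(E+E_k')|=\Theta(\beta^2)$. Relation (17) also holds for $1\times1$ pivots.

The next lemma is the usual error analysis of this process (compare Higham [14]), recorded stage by stage. Its proof is in Appendix A.1.

**Lemma 6.1.** *Suppose that all $2\times2$ pivots are regular and that $\mathbf u$ is sufficiently small.*

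*(a) A stage changes $G_{kh}$ by $O(|\ell_k||E||\ell_h|^T+\mathbf u|G_{kh}|)$. The computed factors satisfy $\hat L\hat D\hat L^T=T+F_0$, where $F_0$ is the sum of a symmetric matrix bounded by $O(\mathbf u)|T|$ and one symmetric matrix for each stage. The matrix for a stage is bounded by*

$$
O(\mathbf u)|\ell_k||E|\qquad\text{and}\qquad O(\mathbf u)\bigl(|G_{kh}|+|\ell_k||E||\ell_h|^T\bigr)
$$

*in row $k$ of the pivot columns and in position $(k,h)$, respectively. It vanishes on the pivot block and in rows eliminated earlier.*

*(b) If $\hat D$ is nonsingular, then*

$$
(\hat L+L')(\hat D+D')(\hat L+L'')^T\hat z=\hat d, \tag{18}
$$

*where $|L'|,|L''|\le O(\mathbf u)|\hat L|$ and $|D'|\le O(\mathbf u)|\hat D|$.*

The Bunch-Kaufman rule [4] uses a fixed $\tau\in(0,1)$. Let $1$ denote the first remaining index, and choose $j\ne1$ with $|G_{j1}|=\chi_1$. The pivot is $G_{11}$ if $|G_{11}|\ge\tau\chi_1$ or $\chi_j|G_{11}|\ge\tau\chi_1^2$. Failing this, it is $G_{jj}$ if $|G_{jj}|\ge\tau\chi_j$. Otherwise it is the $2\times2$ block on $\{1,j\}$.

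**Theorem 6.2.** *Let Assumptions 1 and 2 hold, with $\mu+\mathbf u/\theta$ sufficiently small. Then the Bunch-Kaufman solver satisfies Condition 1.*

*Proof.* We show by induction that the entries of $G$ are $O(1)$, except for the diagonals indexed by $\mathcal N$, which are $O(1/\mu)$. By Lemma 6.1(a), it suffices to show that each $2\times2$ pivot is regular and that

$$
|\ell_k||E|=O(1),\qquad |\ell_k||E||\ell_h|^T=O(1). \tag{19}
$$

A nonzero $1\times1$ pivot $G_{ii}$ has $\chi_i^2/|G_{ii}|\le\chi_j/\tau=O(1)$, which gives (19). For a $2\times2$ pivot, put $t=\chi_j/\beta\ge1$. The failed tests give $|E_{11}|\le\tau\beta/t$ and $|E_{22}|\le\tau\beta t$, so $E$ is regular. Moreover,

$$
|C_k|\le\beta\,(1,t),\qquad |(E+E_k')^{-1}|\le O(1/\beta)\begin{bmatrix}t&1\\1&1/t\end{bmatrix}.
$$

Hence $|\ell_k|\le O(1)(t,1)$, $|\ell_k||E|\le O(\beta)(1,t)$, and $|\ell_k||E||\ell_h|^T=O(\beta t)$. Since $\beta t=\chi_j=O(1)$, (19) holds.

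It follows that $F_0$ is an error matrix. By Lemma 5.1(b), $T+F_0$ is nonsingular, so no pivot is zero. By (19), $\mathbf u|\hat L||\hat D||\hat L|^T$ is also an error matrix. Expanding (18) and applying Lemma 5.1(b) again gives Condition 1. ∎

## 7 The Bunch-Parlett Factorization

The restriction on $\mathbf u/\theta$ can be dropped when every pivot is comparable to the largest entries in its columns.

**Definition 2.** *A $1\times1$ pivot $G_{ii}$ is* dominant *if $\chi_i=O(|G_{ii}|)$. A $2\times2$ pivot is* dominant *if it is regular and all entries of its two columns of $G$, including the diagonals, are $O(\beta)$.*

The Bunch-Parlett rule [5] takes the largest diagonal if its magnitude is at least $\tau$ times the largest off-diagonal magnitude. Otherwise it takes the $2\times2$ block containing the largest off-diagonal. Both this rule and rook pivoting (the bounded Bunch-Kaufman rule of [3]) return one of two kinds of pivot:

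- a $1\times1$ pivot with $|G_{ii}|\ge\tau\chi_i$;
- a $2\times2$ pivot with $\chi_i=\chi_j=\beta$ and $|G_{ii}|,|G_{jj}|<\tau\beta$.

Since $\tau<1$, both kinds are dominant.

The following theorem is the central estimate of the paper. It makes no assumption about the rank of $B$ or the order of the pivots, and it allows pivots that consist entirely of earlier rounding errors. The proof is in Appendix A.2.

**Theorem 7.1.** *Let Assumption 1 hold, with $\mu+\mathbf u$ sufficiently small, and suppose that all pivots are dominant. Then*

*(a) all multipliers are $O(1)$;*

*(b) each index in $\mathcal N$ is eliminated by a $1\times1$ pivot, whose multipliers are $O(\mu)$;*

*(c) $F_0=\hat L\hat D\hat L^T-T$ is a graded error matrix.*

The errors from the triangular solves are not symmetric, so Lemma 5.1(a) does not cover them. We handle them as multiplicative perturbations.

**Theorem 7.2.** *Let Assumptions 1 and 2 hold, with $\mu+\mathbf u$ sufficiently small. If all pivots are dominant, Condition 1 holds. In particular, it holds for Bunch-Parlett and rook pivoting.*

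*Proof.* By Theorem 7.1(c) and Lemma 5.1(a), $T+F_0$ is nonsingular and its inverse has the form (11). Hence no pivot is zero, and (18) holds.

Let $\mathcal M$ be the class of matrices $Y=O(1)$ with $Y_{KN}=O(\mu)$. Equivalently, both $Y$ and $WYW^{-1}$ are $O(1)$, where $W=\operatorname{diag}(I_K,\mu I_N)$. This class is closed under a bounded number of sums and products. It also contains $(I+Y)^{-1}$ for $Y\in\mathbf u\mathcal M$.

By Theorem 7.1(a) and (b), $\hat L\in\mathcal M$ and $L',L''\in\mathbf u\mathcal M$. Hence

$$
\hat L^{-1}=\sum_{j=0}^{m+n-1}(I-\hat L)^j\in\mathcal M.
$$

Each block of $\hat D$ has condition number $O(1)$, and none couples $\mathcal K$ with $\mathcal N$, so $D'\hat D^{-1}\in\mathbf u\mathcal M$. Define $Y_1,Y_2\in\mathbf u\mathcal M$ by

$$
I+Y_1=(\hat L+L')(I+D'\hat D^{-1})\hat L^{-1},\qquad Y_2=L''\hat L^{-1}.
$$

The matrix in (18) is then

$$
T+F=(I+Y_1)(T+F_0)(I+Y_2)^T. \tag{20}
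$$

The $NN$ block of $T+F_0$ is $O(1/\mu)$, and its other blocks are $O(1)$. These bounds are preserved by multiplication on the left by a member of $\mathcal M$ and on the right by the transpose of one. Expanding (20) therefore shows that $F$ is an error matrix.

Likewise, since $\theta\le3$, the form (11) is preserved by multiplication on the right by a member of $\mathcal M$ and on the left by the transpose of one. Inverting (20) shows that $T+F$ satisfies (11). ∎

## 8 The Sparse Bunch-Parlett Factorization

We use the rule of Fourer and Mehrotra [9] as modified in [22, Section 8], with $0<\tau\le2/3$. This range includes the usual value $(1+\sqrt{17})/8$. Candidates are examined in an order determined by sparsity until one is accepted.

A diagonal $G_{ii}$ is accepted if $\chi_i\le(2/\tau)|G_{ii}|$. A $2\times2$ block $E$ on $\{i,j\}$ is examined only after one of its diagonals, say $G_{ii}$, has been rejected. It is accepted if it is nonsingular and

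$$
|E^{-1}|\begin{bmatrix}\chi_i\\ \chi_j\end{bmatrix}\le\frac1\tau\begin{bmatrix}1\\1\end{bmatrix}. \tag{21}
$$

An acceptable candidate always exists. If every diagonal is rejected, then for the block containing the largest off-diagonal, each entry on the left of (21) is at most $1/(1-\tau/2)\le1/\tau$.

**Theorem 8.1.** *Every pivot accepted by this rule is dominant. Hence, under Assumptions 1 and 2, the sparse Bunch-Parlett solver satisfies Condition 1 when $\mu+\mathbf u$ is sufficiently small.*

*Proof.* Only $2\times2$ pivots need attention. With $J=|\det E|$, (21) reads

$$
|G_{jj}|\chi_i+\beta\chi_j\le J/\tau,\qquad \beta\chi_i+|G_{ii}|\chi_j\le J/\tau .
$$

Since $|G_{ii}|<\tau\chi_i/2$, the first inequality gives $|G_{ii}G_{jj}|\le J/2$. Therefore $\frac23\beta^2\le J\le2\beta^2$, and $E$ is regular.

The two inequalities now give $\chi_i,\chi_j\le2\beta/\tau$, and so $|G_{ii}|<\beta$. Because $\chi_i\ge\beta$, they also give $|G_{jj}|\le2\beta/\tau$. Thus $E$ is dominant, and Theorem 7.2 applies. ∎

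## 9 The Degenerate Case

Theorems 5.2, 6.2, 7.2, and 8.1 combine to give the main result.

**Theorem 9.1.** *Let both problems in (2) be feasible, let Assumptions 1 and 2 hold, and let $\rho$ in (9) be sufficiently small. Suppose that (3) is solved with Bunch-Parlett, sparse Bunch-Parlett, or rook pivoting. Then the solver does not break down, and all conclusions of Theorem 5.2 hold. In particular,*

$$
\hat\alpha^*=1-O(\rho),\qquad \hat\mu=\sigma\mu+O(\mu\rho).
$$

*The same is true for Bunch-Kaufman pivoting if $\mathbf u/\theta$ is also sufficiently small.*

For a nondegenerate problem with $\delta=0$, $\epsilon=\mathbf u$, and $r=O(\mu)$, we have $\theta=1$, $\zeta=O(\mu)$, and $\eta=O(\mathbf u)$. We then recover Theorems 5.1 and 5.2 and Corollary 5.3 of [22] for each of the factorizations considered there. The remaining results of this section allow any degeneracy.

**Corollary 9.2.** *Let Assumption 1 hold, and let $A$ have full row rank. Take $\delta=0$ and $\sigma=O(\mu)$, and use Bunch-Parlett, sparse Bunch-Parlett, or rook pivoting.*

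*(a) If $r=O(\mu)$, $\epsilon=O(\mu\mathbf u)$, and $\mu+\mathbf u$ is sufficiently small, then (1) holds. The errors are $O(\mathbf u)$ in $(\Delta\lambda,\Delta x_B,\Delta s_N)$ and $O(\mu\mathbf u)$ in $(\Delta x_N,\Delta s_B)$.*

*(b) If $r=O(\mu+\mathbf u)$, $\epsilon=O(\mathbf u^2)$, and $\mu+\mathbf u^2/\mu$ is sufficiently small, then*

$$
\hat\alpha^*=1-O(\mu+\mathbf u^2/\mu),\qquad \hat\mu=O(\mu^2+\mathbf u^2),\qquad r^+=O(\mathbf u).
$$

*Proof.* Recall that $\theta\ge\mu$. In (a) we may take $\nu,\pi=O(\mu)$, so $\zeta=O(\mu)$ and $\eta=O(\mathbf u)$. In (b) we may take $\nu,\pi=O(\mu+\mathbf u)$, so $\zeta=O(\mu+\mathbf u)$ and $\eta=O(\mathbf u+\mathbf u^2/\mu)$. Since $2\mathbf u\le\mu+\mathbf u^2/\mu$, Theorem 9.1 applies in both cases. ∎

Part (b) allows the $O(\mathbf u)$ infeasibility caused by storing the iterate in working precision. With doubled precision in the residuals alone, steps of nearly unit length remain available until $\mu$ approaches $\mathbf u^2$.

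The next result needs no extra precision.

**Corollary 9.3.** *Let Assumption 1 hold, with $r=O(\mu+\mathbf u)$, $\epsilon=\mathbf u$, and $\mu+\mathbf u$ sufficiently small. Let $A$ have any rank, let $\sigma\in[0,1/2]$, and set*

$$
\delta=\sigma+\mu+\frac{\mathbf u}{\mu+\mathbf u}. \tag{22}
$$

*Then none of the four solvers breaks down, and each gives*

$$
\hat\alpha^*=1-O(\mu+\mathbf u),\qquad \hat\mu=\sigma\mu+O(\mu(\mu+\mathbf u)),\qquad r^+=O(\sigma\mu+\mu^2+\mathbf u).
$$

*Proof.* We have $\mu\le\delta\le2$, so Assumption 2 holds. Since $\theta\ge\delta/3$, we also have $\sigma/\theta\le3$ and $\mathbf u/\theta\le3(\mu+\mathbf u)$. Taking $\nu,\pi=O(\mu+\mathbf u)$, we find that $\zeta$, $\eta$, and $\rho$ are all $O(\mu+\mathbf u)$. Theorem 9.1 applies to all four solvers. The bound on $r^+$ follows from (16), because $(\delta+\mathbf u)(\mu+\mathbf u)=O(\sigma\mu+\mu^2+\mathbf u)$. ∎

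So far, Assumption 1 has been a hypothesis on a single iterate. We now show that a shifted iteration maintains it in the presence of rounding.

Suppose that the iterates are stored and updated, and the residuals evaluated, with unit roundoff $\epsilon\in[0,\mathbf u]$. The case $\epsilon=\mathbf u$ is ordinary arithmetic, and $\epsilon=0$ means that these operations are exact. At iteration $k$, solve (3) in working precision with any of the four factorizations, using

$$
\sigma_k=M^2(\mu_k+\mathbf u),\qquad \delta_k=M(\mu_k+\mathbf u)+\frac{\epsilon}{M(\mu_k+\epsilon)}, \tag{23}
$$

and take a unit step. The following theorem is proved in Appendix A.3.

**Theorem 9.4.** *Let both problems in (2) be feasible, and fix $\gamma$. For each sufficiently large $M$ there is $\kappa>0$ with the following property. Suppose that the starting point satisfies Assumption 1 and*

$$
\mu_0+\|r_b^0\|+\|r_c^0\|\le M(\mu_0+\epsilon),\qquad \mu_0+\mathbf u\le\kappa .
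$$

*Then for all $k\le1/(M^2\epsilon)$, or for all $k$ if $\epsilon=0$, iteration $k$ is well defined and its iterate satisfies Assumption 1 with $\gamma/2$ in place of $\gamma$. For these $k$,*

$$
\mu_{k+1}\le2M^2\mu_k(\mu_k+\mathbf u),\qquad
\operatorname{dist}\bigl((\lambda^k,x^k,c-A^T\lambda^k),\mathcal S\bigr)=O(M(\mu_k+\epsilon)).
$$

*If $\epsilon=0$, then $(\lambda^k,x^k,c-A^T\lambda^k)$ converges to a strictly complementary solution.*

Thus $\mu_k$ decreases quadratically until it reaches $\mathbf u$, and by a factor of at most $4M^2\mathbf u$ per iteration after that. The distance bound stops improving when $\mu_k\approx\epsilon$. The threshold for $M$ depends on the problem, whereas (22) contains no unknown constant.

## 10 Examples

Two examples show that the restrictions in Section 9 reflect actual floating-point behavior. Both use binary arithmetic with rounding to nearest, with $\mathbf u$ a power of two.

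The first example has $A=[1\ \ 1]$, $b=2$, and $c=(1,1)$, so that $\mathcal B=\{1,2\}$. For a power of two $t\in[\mathbf u,1/4]$, take

$$
x=(1,1),\qquad \lambda=1-t,\qquad s=(t,\ t+\mathbf u/2),\qquad \sigma=0.
$$

These are floating-point numbers, $\mu=t+\mathbf u/4$, $r=O(\mathbf u)$, and Assumption 1 holds with $\gamma=1/2$.

**Proposition 10.1.** *In this example, let $r_c$ be evaluated in working precision as $(A^T\lambda+s)-c$. There are constants $c_1,c_2>0$ such that, when $\mu+\mathbf u/\mu$ is sufficiently small, each of the four solvers gives*

$$
1-\hat\alpha^*\ge c_1\frac{\mathbf u}{\mu+\delta}-c_2\mu,\qquad |r_b^+|\ge c_1\delta\mu-c_2\mathbf u \tag{24}
$$

*for every $\delta\in[0,2]$.*

*Proof.* Since $1+\mathbf u/2$ rounds to $1$, the computed residuals vanish, and $\hat d=(0,s_1,s_2)$. Put $w_i=1/(s_i+\delta)$ and $w=\delta+w_1+w_2$. These numbers are all $\Theta(1/\theta)$. The vector $z'=T^{-1}\hat d$ has components

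$$
\Delta\lambda'=\frac{w_1s_1+w_2s_2}{w},\qquad
\Delta x_1'=\frac{w_1(w_2\mathbf u/2-\delta s_1)}{w},\qquad
\Delta x_2'=-\frac{w_2(w_1\mathbf u/2+\delta s_2)}{w}.
$$

Thus $\Delta\lambda'=\Theta(\mu)$, $\Delta x_1'=\Theta(\mathbf u/\theta)-O(\mu)$, and $z'=O(\mu+\mathbf u/\theta)$. By Condition 1,

$$
\hat z-z'=-(T+F)^{-1}Fz'=O\bigl((\mathbf u/\theta)(\mu+\mathbf u/\theta)\bigr),
$$

which is a small multiple of $\mathbf u/\theta$. From (3b),

$$
1/\hat\alpha^*\ge-\widehat{\Delta s}_1/s_1=1+\widehat{\Delta x}_1+O(\mathbf u).
$$

Theorem 9.1 gives $\hat\alpha^*\ge1/2$, and the first inequality follows. For the second, the first row of $(T+F)\hat z=\hat d$ gives

$$
r_b^+=-\delta\widehat{\Delta\lambda}+O(\mathbf u)=-\delta\Delta\lambda'+O(\mathbf u). \qquad ∎
$$

Now let $\mathbf u\ll\mu\ll\mathbf u^{1/2}$. With $\delta=0$, (24) contradicts (1), so ordinary residuals are not enough in Corollary 9.2(a). In the same range, Corollary 9.3 gives $1-\hat\alpha^*=O(\mu)$ and $r^+=O(\mathbf u)$. By (24), these two bounds together force $\delta=\Theta(\mathbf u/\mu)$, which is the order of (22).

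The second example concerns the restriction on Bunch-Kaufman pivoting. Let $\beta$ be a power of two with $\mu=\beta^2<\mathbf u$, and take

$$
A=\begin{bmatrix}\beta&\beta&1\\1&1&0\end{bmatrix},\qquad b=(2\beta,2),\qquad c=(0,0,1),
$$

$$
x=(1,1,\mu),\qquad \lambda=(0,-\mu),\qquad s=(\mu,\mu,1),\qquad \sigma=\delta=0.
$$

The solution $x^*=(1,1,0)$, $\lambda^*=0$, $s^*=c$ shows that $\mathcal B=\{1,2\}$. The matrix $A$ has full row rank, and $\|A\|$, $\|A^\dagger\|$, and $\|B^\dagger\|$ are bounded independently of $\beta$. Also $r_b=(\mu,0)$ and $r_c=0$. With exact residuals, the hypotheses of Corollary 9.2(a) on the problem and the iterate therefore hold uniformly.

**Proposition 10.2.** *For this example, with the unknowns ordered as $x_3,\lambda_1,\lambda_2,x_1,x_2$, the Bunch-Kaufman factorization produces a zero pivot.*

*Proof.* The first pivot is $-1/\mu$, and it changes the $\lambda_1$ diagonal to $\mu$. At the second stage $\chi_1=\beta$ and $\chi_j=1$. Hence $\chi_j|G_{11}|=\beta^2\ge\tau\chi_1^2$, and $\mu$ is accepted as a $1\times1$ pivot.

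This stage subtracts $1$ from every entry of the block $-\mu I$ belonging to $x_1,x_2$. Since $-1-\mu$ rounds to $-1$, the remaining matrix is

$$
\begin{bmatrix}0&1&1\\1&-1&-1\\1&-1&-1\end{bmatrix}.
$$

The next pivot is $-1$, and it leaves $\operatorname{diag}(1,0)$ with no rounding error. ∎

## A Proofs of Results from Sections 6, 7, and 9

### A.1 Proof of Lemma 6.1

Forming $T$ involves no cancellation, so the stored matrix is symmetric and differs from $T$ by at most $O(\mathbf u)|T|$.

Consider one stage. By (17), $|\ell_kE-C_k|\le O(\mathbf u)|\ell_k||E|$, and hence $|C_k|\le O(1)|\ell_k||E|$. In the stored triangle, the new entries are

$$
\begin{aligned}
\bar G_{kh}&=G_{kh}-\ell_kC_h^T+O(\mathbf u)\bigl(|G_{kh}|+|\ell_k||C_h|^T\bigr)\\
&=G_{kh}-\ell_kE\ell_h^T+O(\mathbf u)\bigl(|G_{kh}|+|\ell_k||E||\ell_h|^T\bigr).
\end{aligned}
$$

The last expression is symmetric in $k$ and $h$, so it holds in both triangles. Let $L_1$ have rows $\ell_k$. Then

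$$
\begin{bmatrix}I&0\\L_1&I\end{bmatrix}\begin{bmatrix}E&0\\0&\bar G\end{bmatrix}\begin{bmatrix}I&L_1^T\\0&I\end{bmatrix}-G
$$

is symmetric and obeys the bounds in (a). A perturbation of $\bar G$ passes unchanged into the trailing block of this product. The errors from successive stages therefore add, which proves (a).

Part (b) follows from the componentwise backward error bound for triangular substitution [15, Theorem 8.5] and the bound for the pivot blocks stated before (17). ∎

### A.2 Proof of Theorem 7.1

Call a position *small* if its two indices are both in $\mathcal R$ or both in $\mathcal B$. We prove by induction that each remaining matrix $G$ has the following properties, all of which hold initially:

(i) entries in small positions are $O(\theta)$;

(ii) $|G_{ii}|=\Theta(1/\mu)$ for the remaining $i\in\mathcal N$;

(iii) all other entries are $O(1)$.

Dominance and (17) give $\ell_k=O(1)$. For a $2\times2$ pivot, this is because $C_k=O(\beta)$ and $(E+E_k')^{-1}=O(1/\beta)$. The diagonals of such a pivot are $O(\beta)=O(1)$, so by (ii) it contains no index from $\mathcal N$ when $\mu$ is small.

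Assign the entries of $|\ell_k||E|$ to row $k$ of the pivot columns, and assign $|\ell_k||E||\ell_h|^T$ to position $(k,h)$. We claim that all these numbers are $O(1)$ and that those in small positions are $O(\theta)$. There are three cases.

*Case 1: a $1\times1$ pivot from $\mathcal N$.* Here $\ell_k=O(\mu)$, which proves (b). The numbers $|\ell_k||E|$ are $O(1)$ and are not in small positions. The products $|\ell_k||E||\ell_h|^T$ are $O(\mu)$, hence $O(\theta)$.

*Case 2: the pivot indices are all in $\mathcal R$ or all in $\mathcal B$.* By (i), $E=O(\theta)$. The multipliers are $O(1)$, so all the numbers are $O(\theta)$.

*Case 3: a $2\times2$ pivot on $i\in\mathcal R$ and $j\in\mathcal B$.* Since $E=O(1)$, all the numbers are $O(1)$. Order the pivot columns as $(i,j)$ and put $t=\min\{1,\theta/\beta\}$. An entry of these columns in a small position is $O(\beta)$ by dominance and $O(\theta)$ by (i). It is therefore $O(\beta t)$. Hence

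$$
|E|\le O(\beta)\begin{bmatrix}t&1\\1&t\end{bmatrix},\qquad
|(E+E_k')^{-1}|\le O(1/\beta)\begin{bmatrix}t&1\\1&t\end{bmatrix}.
$$

For $k\in\mathcal R$ we have $|C_k|\le O(\beta)(t,1)$. Using (17) and $t\le1$, we find for $k,h\in\mathcal R$ that

$$
|\ell_k|\le O(1)(1,t),\qquad |\ell_k||E|\le O(\beta)(t,1),\qquad |\ell_k||E||\ell_h|^T=O(\beta t).
$$

The numbers in the small positions $(k,i)$ and $(k,h)$ are thus $O(\beta t)=O(\theta)$. For $k,h\in\mathcal B$, the same calculation applies with the pivot columns exchanged. This proves the claim.

By the claim and Lemma 6.1(a), the stage changes entries in small positions by $O(\theta)$. It changes the diagonals indexed by $\mathcal N$ by $O(1+\mathbf u/\mu)$ and all other entries by $O(1)$. Properties (i)–(iii) therefore persist when $\mu+\mathbf u$ is small.

The same lemma shows that the error from the stage is symmetric. It is $O(\mathbf u\theta)$ in small positions, $O(\mathbf u/\mu)$ on the diagonals indexed by $\mathcal N$, and $O(\mathbf u)$ elsewhere. The error in forming $T$ has these properties too. There are at most $m+n$ stages, so the constants remain bounded, and summing the errors proves (c). ∎

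### A.3 Proof of Theorem 9.4

In this proof, constants in $O(\cdot)$ are those for $\gamma/2$ and do not depend on $M$. We choose $M$ large first and then $\kappa$ small.

The induction hypothesis is that each iterate up to the $k$th satisfies Assumption 1 with $\gamma/2$, has $\mu_j\le2^{-j}\mu_0$, and satisfies (8) with

$$
\nu_j=M(\mu_j+\epsilon),\qquad \pi_j=M(\mu_j+\mathbf u).
$$

It holds for $k=0$. We omit the index $k$ below and write $\mu_+$ for $\mu_{k+1}$.

*The step.* By (23), $\sigma=M\pi$ and $\delta=\pi+\epsilon/\nu$. For small $\kappa$ we have $\sigma\le\gamma/4$ and $\mu\le\delta\le2$. Since $\theta\ge\delta/3$,

$$
\mathbf u/\theta\le3/M,\qquad \epsilon/\theta\le3\nu,\qquad (\sigma+\pi)\mu/\theta\le3(M+1)\mu .
$$

Thus $\zeta+\eta=O(\nu)$. As $\nu\le\pi$, it follows that $\rho=O(\pi)=O(\sigma/M)$. Theorem 9.1 applies to all four solvers.

*Positivity and centrality.* Since $x_is_i\ge\gamma\mu/2\ge\sigma\mu$, (10) shows that each product is at least $\sigma\mu(1-O(1/M))>0$ for all $\alpha\in[0,1]$. By continuity, the unit step keeps $x$ and $s$ positive.

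Rounding the update introduces relative errors of at most $\epsilon\le1/M$. Each new product therefore equals $\sigma\mu(1+O(1/M))$. For large $M$ it is at least $\mu_+/2$, and

$$
\sigma\mu/2\le\mu_+\le2\sigma\mu\le\mu/2.
$$

*Infeasibility.* We have

$$
(\delta+\mathbf u)\nu\le2\pi\nu+\epsilon=2\sigma(\mu+\epsilon)+\epsilon=O(\mu_++\epsilon),\qquad \delta\mu\le\sigma\mu+\epsilon .
$$

Rounding the update changes the residuals by $O(\epsilon)$. By (16), the new $r_b$ and $(r_c)_B$ are $O(\mu_++\epsilon)$, and the new $(r_c)_N$ is $O(\mu_++\mathbf u)$. These constants do not depend on $M$, so (8) holds with $\nu_{k+1}$ and $\pi_{k+1}$ when $M$ is large.

*Boundedness.* Step $j$ moves $(\lambda,x)$ by $O(\nu_j)$, including the rounding error. If $(k+1)\epsilon\le1/M^2$, then

$$
\|(\lambda^{k+1},x^{k+1})-(\lambda^0,x^0)\|=O\Bigl(\sum_{j\le k}\nu_j\Bigr)=O(M\mu_0+1/M).
$$

Since $s_N=c_N-N^T\lambda+(r_c)_N$ at every iterate, we also have $s_N^{k+1}-s_N^0=O(M\kappa+1/M)$. Both changes are smaller than $\gamma/2$ for large $M$ and small $\kappa$. The new iterate therefore satisfies Assumption 1 with $\gamma/2$, and the induction is complete.

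The distance estimate follows from Lemma 3.1, because $s^*-(c-A^T\lambda)=A^T(\lambda-\lambda^*)=O(\nu)$. If $\epsilon=0$, then $\sum_k\nu_k<\infty$, so $(\lambda^k,x^k,c-A^T\lambda^k)$ converges, and its limit lies in $\mathcal S$. The limit is strictly complementary, since $x_i^k\ge\gamma/2$ for $i\in\mathcal B$ and $(c-A^T\lambda^k)_i\ge\gamma/2-\pi_k\ge\gamma/4$ for $i\in\mathcal N$. ∎
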